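# Anti-concentration and stable approximation for suprema of empirical processes with heavy tails on the left

Claude

*Autonomous unpublished manuscript*

*Anticoncentration et approximation stable pour les suprema de processus empiriques à queues lourdes à gauche*

**Abstract.** We bound from below the spread of the supremum of a centered empirical process whose left tails are at least as heavy as a Pareto tail of index $p\in\,]1,2[$. For centered $p$-stable processes with identical, totally left-skewed marginals, we show that the hazard rate of the supremum is at most that of one coordinate. We also extend Nazarov's inequality to all $p$-stable vectors in $\mathbb R^d$ with marginal scales at least one, with $(\log d)^{1/p}$ in place of $(\log d)^{1/2}$. Under a quantitative domain-of-attraction condition, this gives a stable limit theorem over rectangles when $\log d=o(n^{(2-p)/(2+p)})$. Under that condition, this range cannot be enlarged.

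**Résumé.** Nous minorons la dispersion du supremum d'un processus empirique centré dont les queues à gauche dominent une queue de Pareto d'indice $p\in\,]1,2[$. Nous majorons le taux de hasard du supremum d'un processus $p$-stable centré à marginales identiques, totalement asymétriques à gauche, et étendons l'inégalité de Nazarov aux vecteurs stables d'échelles marginales minorées. Sous une condition quantitative d'attraction, il en résulte un théorème limite sur les pavés dans le domaine optimal $\log d=o(n^{(2-p)/(2+p)})$.

## 1. Introduction

Take independent copies $X_1,X_2,\dots$ of a random variable $X$, and a countable class $\mathcal F$ of measurable functions with $\mathbb E[f(X)]=0$. Put
$$Z_n:=\sup_{f\in\mathcal F}\sum_{k=1}^n f(X_k).$$
Fix $1<p<2$ and write $q=p/(p-1)$. Marchina [14] studied the classes such that
$$f\le 1\quad\text{and}\quad \mathbb P(f(X)\le -t)\le (c/t)^p\qquad(f\in\mathcal F,\ t>0).\tag{1.1}$$
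His Theorem 2.1 implies that, for some $\gamma>0$ depending only on $c$ and $p$, and every $s>0$,
$$\limsup_{n\to\infty}\mathbb P\big(Z_n-\mathbb E[Z_n]\ge n^{1/p}s\big)\le \exp(-\gamma s^q).\tag{1.2}$$
In this Note we ask the opposite question. If the left tails really are of order $t^{-p}$, how narrow can the law of $Z_n$ be?

The question arises as soon as one tries to approximate this law. Under (1.1), the maximum of $d$ sums grows only logarithmically with $d$, although the variances may be infinite. One may therefore hope that a stable approximation remains valid for exponentially many functions, as the Gaussian approximation of Chernozhukov, Chetverikov and Kato [6] does for light tails. Their theory rests on two anti-concentration results for Gaussian vectors with unit variances. One bounds the density of the maximum in terms of its mean (see [5], and also Ding, Eldan and Zhai [8]). The other is Nazarov's inequality [16,13,6], which allows arbitrary shifts of the coordinates and bounds the density by a multiple of $\sqrt{\log d}$.

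We know of no counterpart of either result for general stable laws. Houdré and Marchal [11] and, recently, Eshima, Esposito and Paudice [9] give upper bounds on deviations, as does [14]. Byczkowski and Samotij [3] study the absolute continuity of stable seminorms. The Littlewood–Offord inequality for polytopes of O'Donnell, Servedio and Tan [17], which builds on Kane [12], gives a bound $(\log d/k)^{1/2}$ when each coordinate has $k$ summands larger than the window $\varepsilon$. For a stable law $k$ is of order $\varepsilon^{-p}$, which leads to $\varepsilon^{p/2}$ and not to a bounded density. Symmetric stable laws are mixtures of Gaussian laws, but the limits that arise from (1.1) are totally skewed. As for limit theorems, rates of stable approximation in fixed dimension are given in [4], and Hill [10] approximates high-dimensional heavy-tailed maxima by laws of Fréchet type.

We first bound the concentration function of $Z_n$ for an arbitrary centered class. We then prove stable versions of both Gaussian results. Finally we deduce a high-dimensional stable limit theorem, under Assumption 2.4 below, whose rate is optimal for $d\ge n$.

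## 2. Results

For a real random variable $Z$, let
$$Q(Z,\varepsilon):=\sup_{z\in\mathbb R}\mathbb P(z<Z\le z+\varepsilon).$$
We write $x_+=\max(x,0)$. Inequalities between vectors are coordinatewise, and $x+\varepsilon$ is the vector $(x_j+\varepsilon)_j$. The letters $C$ and $\kappa$ denote positive constants that depend only on $p$ and may change from line to line. We denote by $R$ a Pareto variable: $\mathbb P(R>r)=r^{-p}$ for $r\ge1$.

The Lévy measure of a $p$-stable vector $Y$ in $\mathbb R^d$ can be written as
$$\nu(\cdot)=\int_0^\infty \mathbb P(r\Theta\in\cdot)\,p\,r^{-p-1}\,dr,\tag{2.1}$$
where $\Theta$ is a random vector, which may be chosen bounded [19, Chapter 2]. We call $c_j=(\mathbb E|\Theta_j|^p)^{1/p}$ the *scale* of $Y_j$, so that $\nu(|y_j|>t)=(c_j/t)^p$.

Let $S$ be the centered real stable variable with $\Theta=-1$. It has scale one and is totally skewed to the left. We denote its density by $\varphi$, its tail by $\bar F(z)=\mathbb P(S>z)$, and its hazard rate by $h=\varphi/\bar F$.

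**Theorem 2.1.** *Let $\mathcal F$ be a countable class of centered functions. For all $n\ge1$ and $\varepsilon>0$,*
$$n\,Q(Z_n,\varepsilon)\,\inf_{f\in\mathcal F}\mathbb E[(-\varepsilon-f(X))_+]\le \mathbb E[(Z_n)_+].\tag{a}$$
*In particular, if $f\le1$ and $\mathbb P(f(X)\le -t)\ge (c_0/t)^p$ for all $f\in\mathcal F$ and $t\ge t_0$, where $c_0,t_0>0$, then for $\varepsilon\ge t_0$,*
$$Q(Z_n,\varepsilon)\le \frac{p-1}{c_0^p}\Big(\frac{\varepsilon}{w_n}\Big)^{p-1},\qquad w_n:=\Big(\frac{n}{\mathbb E[(Z_n)_+]}\Big)^{1/(p-1)}.\tag{b}$$

Thus the law of $Z_n$ has width at least of order $w_n$, whatever the dependence between the functions. This order is attained (Remark 2.7). We do not know whether the outer exponent $p-1$ in (b) can be raised to $1$ for arbitrary classes. For stable processes it can, as a consequence of an exact comparison.

**Theorem 2.2.** *Let $(Y_i)_{i\in I}$ be a $p$-stable process with $I$ countable, each $Y_i$ being distributed as $S$. Let $a_i\ge0$, and suppose that $Z=\sup_i(Y_i+a_i)$ is almost surely finite.*

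(a) *The function $z\mapsto \mathbb P(Z>z)/\mathbb P(S>z)$ is nondecreasing. Consequently $Z$ has a density $\varphi_Z$, and $\varphi_Z(z)\le h(z)\,\mathbb P(Z>z)$.*

(b) *If all the $a_i$ vanish, then $\varphi_Z\le C(1+\mathbb E[Z])^{1/(p-1)}$.*

The next result requires nothing of the skewness or of the shifts. It is the only one in which we allow $p\le1$.

**Theorem 2.3.** *Let $0<p<2$, and let $Y$ be a $p$-stable vector in $\mathbb R^d$ whose coordinates have scale at least one. For all $x\in\mathbb R^d$ and $\varepsilon>0$,*
$$\mathbb P(Y\le x+\varepsilon)-\mathbb P(Y\le x)\le C\,\varepsilon\,(\log 2d)^{1/p}.$$

We turn to the limit theorem. It concerns a random vector $V$ in $\mathbb R^d$; for a finite class one takes $V=(f(X))_{f\in\mathcal F}$. We use the following version of Zolotarev's ideal metric of order two [21]:
$$\zeta(U,Y):=\sup_\Phi\big|\mathbb E[\Phi(U)]-\mathbb E[\Phi(Y)]\big|,$$
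where $\Phi$ ranges over the bounded $\mathcal C^2$ functions with $\sum_{j,k}|\partial_{jk}\Phi|\le1$ everywhere.

**Assumption 2.4.** The vector $Y$ is centered and $p$-stable, with coordinates of scale at least one. For some $B\ge1$, one can write $V=U+\Delta$ with
$$\zeta(U,Y)\le B^2,\qquad \mathbb E[\Delta]=0,\qquad \max_j\mathbb E[e^{|\Delta_j|/B}]\le2 .$$

The vectors $U$ and $\Delta$ may be dependent, and $Y$ may be carried by a subspace. The multiplier model and the linear model with Pareto noise both satisfy this assumption.

**Proposition 2.5.** *Assumption 2.4 holds in the following two cases.*

(i) *$V=R\Theta-q\,\mathbb E[\Theta]$, where $\Theta$ is independent of $R$, square integrable, and $\mathbb E|\Theta_j|^p\ge1$ for all $j$. Here $Y$ has Lévy measure (2.1) and $B=C(\mathbb E\|\Theta\|_\infty^2)^{1/2}$.*

(ii) *$V_j=\sum_{k\le m}A_{jk}(q-R_k)$, where the $R_k$ are independent copies of $R$ and $\sum_k|A_{jk}|^p=1$ for all $j$. Here $Y_j=\sum_kA_{jk}S_k$, with independent copies $S_k$ of $S$, and $B=C$.*

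*In both cases one may add to $V$ any centered vector with coordinates in $[-1,1]$.*

**Theorem 2.6.** *Let $V_1,\dots,V_n$ be independent copies of $V$.*

(a) *Under Assumption 2.4, for every closed rectangle $H\subset\mathbb R^d$, bounded or not,*
$$\Big|\mathbb P\Big(n^{-1/p}\sum_{i=1}^nV_i\in H\Big)-\mathbb P(Y\in H)\Big|\le CB\,n^{\frac12-\frac1p}(\log 2d)^{\frac1p}(\log 2dn)^{\frac12}.$$

(b) *For all $n\ge1$ and $d\ge4$, there are $V$ and $Y$ satisfying Assumption 2.4 with $B=C$, such that the coordinates of $V/q$ are centered and satisfy (1.1) with $c=1$, and*
$$\sup_z\Big|\mathbb P\Big(n^{-1/p}\max_j\sum_{i=1}^nV_{ij}\le z\Big)-\mathbb P\big(\max_jY_j\le z\big)\Big|\ge\kappa\min\Big(1,\ n^{\frac12-\frac1p}(\log d)^{\frac12+\frac1p}\Big).$$

Taking $H=\,]-\infty,z]^d$ in (a) bounds the Kolmogorov distance between $n^{-1/p}Z_n$ and $\max_jY_j$. For a fixed, large enough $B$, the two parts determine the worst-case error up to a constant factor when $d\ge\max(n,4)$. This error tends to zero as $n\to\infty$ if and only if
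$$\log d=o\big(n^{(2-p)/(2+p)}\big).$$

**Remark 2.7** *(Optimality).* The constant in Theorem 2.1(a) is the best possible: for a single random sign and even $n$, one has $\mathbb E[(Z_n)_+]=\frac n2\,\mathbb P(Z_n=0)$, and we may let $\varepsilon\to0$. Independent coordinates show that, for $1<p<2$, the width $w_n$, the exponent $1/(p-1)$ in Theorem 2.2(b) and the exponent $1/p$ in Theorem 2.3 cannot be improved. This is checked in Step 5.

## 3. Proofs

There are five steps.

1. Theorem 2.1 follows from the leave-one-out maximizers used by Rio [18] and Marchina [14].
2. Theorem 2.2 follows from a first-passage argument for a process with jumps of one sign.
3. Theorem 2.3 follows from an integration by parts in the sizes of the jumps.
4. Theorem 2.6(a) follows from Theorem 2.3 and Lindeberg's method.
5. We treat the examples and the lower bounds.

We use two groups of classical facts. First, $\varphi$ is bounded, continuous and positive, and as $t\to\infty$,
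$$\varphi(t)\sim K_1t^{q/2-1}e^{-K_2t^q},\qquad \mathbb P(S\le-t)=t^{-p}+O(t^{-2p}),\tag{3.1}$$
with $K_1,K_2>0$ depending on $p$ [20, Section 2.5]. Hence $h(t)\sim qK_2t^{1/(p-1)}$, and
$$h(z)\le C(1+z_+)^{1/(p-1)}\ \text{ for all } z,\qquad h(z)\ge\kappa\Big(\log\frac1{\bar F(z)}\Big)^{1/p}\ \text{ if }\bar F(z)\le\tfrac12.\tag{3.2}$$

Second, let $Y$ have Lévy measure (2.1) with $\Theta$ bounded, and let $(R_i,\Theta_i)$ be independent copies of $(R,\Theta)$, with $R$ and $\Theta$ independent. Then, for suitable vectors $m_n$,
$$n^{-1/p}\sum_{i=1}^nR_i\Theta_i-m_n\longrightarrow Y\quad\text{in distribution.}\tag{3.3}$$
If $p>1$ and $Y$ is centered, one may center at the mean, and the left-hand side is then uniformly integrable (see [1]).

### Step 1: Arbitrary classes

**Proof of Theorem 2.1.** By monotone convergence we may take $\mathcal F$ finite. Let $Z^{(k)}$ be the supremum computed from $X_1,\dots,X_{n+1}$ with $X_k$ left out. If $f$ attains $Z_{n+1}$, then $Z_{n+1}-Z^{(k)}\le f(X_k)$. Therefore
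$$\sum_{k=1}^{n+1}(Z_{n+1}-Z^{(k)})\le Z_{n+1}.\tag{3.4}$$
Equivalently $nZ_{n+1}\le\sum_kZ^{(k)}$, so that $\mathbb E[(Z_{n+1})_+]/(n+1)\le\mathbb E[(Z_n)_+]/n$.

Fix $z$ and put $D=Z_{n+1}-Z_n$ and $u=Z_n-z$. Multiply (3.4) by $\mathbf 1_{Z_{n+1}>z}$ and take expectations. By exchangeability,
$$\mathbb E[D\,\mathbf 1_{D>-u}]\le \frac{\mathbb E[(Z_{n+1})_+]}{n+1}\le\frac{\mathbb E[(Z_n)_+]}{n}.\tag{3.5}$$
Let $g$ be the first function of $\mathcal F$ that attains $Z_n$, and let $\xi=g(X_{n+1})$. Then $D\ge\xi$, and $\xi$ is centered given $X_1,\dots,X_n$.

If $u\le0$, then $D\mathbf 1_{D>-u}\ge0$. If $u>0$, considering the cases $D>-u$ and $D\le-u$ separately gives
$$D\,\mathbf 1_{D>-u}\ge\max(\xi,-u)=\xi+(-u-\xi)_+ .$$
So the conditional expectation of $D\mathbf 1_{D>-u}$ given $X_1,\dots,X_n$ is always nonnegative. On the event $\{0<u\le\varepsilon\}$ it is at least $\inf_f\mathbb E[(-\varepsilon-f(X))_+]$. With (3.5), this proves (a).

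For (b), note that $\mathbb E[(-\varepsilon-f(X))_+]\ge\int_\varepsilon^\infty(c_0/t)^p\,dt=c_0^p\varepsilon^{1-p}/(p-1)$. □

### Step 2: Comparison of hazard rates

**Proof of Theorem 2.2(a).** Let $G(z)=\mathbb P(Z>z)$. The monotonicity of $G/\bar F$ passes to increasing limits of index sets, so we prove it for finite $I$. Then $G$ is continuous.

Let $u,v>0$ with $u^p+v^p=1$, and let $Y',Y''$ be independent copies of $Y$. Since $Y$ is centered and $p>1$, $Y$ has the law of $uY'+vY''$. Let $\tau$ be the first index that attains $Z'=\max_i(Y_i'+a_i)$. As $a_\tau\ge ua_\tau$,
$$\max_i(uY_i'+vY_i''+a_i)\ge uZ'+vY''_\tau .$$
The variable $Y_\tau''$ is independent of $Z'$ and distributed as $S$. Hence, for every real $z$,
$$G(z)\ge\mathbb E\Big[G\Big(\frac{z-vS}{u}\Big)\Big].\tag{3.6}$$

Now fix $w<z$. Let $(L_s)$ be the Lévy process with $L_1$ distributed as $S$, and put
$$N_s=\frac{z-L_s}{(1-s)^{1/p}},\qquad 0\le s<1.$$
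For $s<s'<1$, we have $N_{s'}=(N_s-vS')/u$, where $u^p=(1-s')/(1-s)=1-v^p$ and $S'$ is a copy of $S$ independent of the past at time $s$. By (3.6), $G(N_s)$ is a bounded right-continuous supermartingale.

Let $\sigma=\inf\{s<1:N_s\le w\}$, with $\inf\varnothing=1$. Since $L$ has no positive jumps, $N$ has no negative jumps. Thus $N_\sigma=w$ on $\{\sigma<1\}$, and optional stopping gives
$$G(z)\ge G(w)\,\mathbb P(\sigma<1).$$
On $\{L_1>z\}$, almost surely $N_s\to-\infty$ as $s\to1$, and so $\sigma<1$. By the strong Markov property and scaling,
$$\bar F(z)=\mathbb P(L_1>z,\ \sigma<1)=\bar F(w)\,\mathbb P(\sigma<1).$$
Hence $G(z)/\bar F(z)\ge G(w)/\bar F(w)$.

For countable $I$ we thus have $0\le G(w)-G(z)\le G(w)(\bar F(w)-\bar F(z))/\bar F(w)$. So $G$ is locally Lipschitz, and $-G'\le hG$ almost everywhere. □

**Proof of Theorem 2.2(b).** Suppose first that $I$ is finite. In (2.1) we then have $\Theta\le0$ and $\mathbb E|\Theta_j|^p=1$. The centered functions $f_j=(R\Theta_j-q\,\mathbb E[\Theta_j])/q$ satisfy (1.1) with $c=1$. For this class, (3.3) and uniform integrability show that $qn^{-1/p}(Z_n-\mathbb E[Z_n])$ converges in distribution to $Z-\mathbb E[Z]$. Marchina's bound (1.2) yields
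$$\mathbb P(Z>\mathbb E[Z]+s)\le e^{-\kappa s^q},\qquad s\ge0.$$
By monotone convergence this holds for countable $I$ whenever $\mathbb E[Z]<\infty$, which we may assume. Note that $\mathbb E[Z]\ge0$. With $s=(z-\mathbb E[Z])_+$, part (a) and (3.2) give
$$\varphi_Z(z)\le C(1+\mathbb E[Z]+s)^{1/(p-1)}e^{-\kappa s^q}\le C(1+\mathbb E[Z])^{1/(p-1)}.\qquad\square$$

### Step 3: Nazarov's inequality for stable laws

In this step $0<p<2$. As in Kane's argument on the discrete cube [12], we bound a boundary term by sums of bounded centered variables, one sum for each coordinate.

Let $\Theta$ be bounded, with $\mathbb E|\Theta_j|^p=1$ for all $j$. With the notation of (3.3), set
$$\ell=64\log 2d,\qquad T=(n/\ell)^{1/p},\qquad v_{ij}=(R_i-1)\Theta_{ij}.$$
We take $n$ so large that $\|\Theta\|_\infty\le T$ almost surely. Let $\mathcal G$ be the event that, for every $j$, at least $\ell/8$ indices $i\le n$ satisfy $|v_{ij}|>T$.

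**Lemma 3.1.** *We have $\mathbb P(\mathcal G^c)\le1/d$. Moreover, for all $x\in\mathbb R^d$ and $\varepsilon>0$, the variable $M=\max_j(\sum_{i\le n}R_i\Theta_{ij}-x_j)$ satisfies*
$$\mathbb P(\{0<M\le\varepsilon\}\cap\mathcal G)\le C\varepsilon/T.$$

**Proof.** For $s>0$,
$$\mathbb P(|v_{ij}|>s)=\mathbb E\Big[\Big(\frac{|\Theta_j|}{|\Theta_j|+s}\Big)^p\Big]\le s^{-p}.\tag{3.7}$$
For $s=T$ this probability is at least $(2T)^{-p}\ge\ell/(4n)$. Chernoff's bound for the binomial law gives $\mathbb P(\mathcal G^c)\le de^{-\ell/32}\le1/d$.

Let $b(r)=p-(p+1)/r$, so that $|b|\le2$ on $[1,\infty[$. The function $(r-1)pr^{-p-1}$ vanishes at $1$ and at infinity, and its derivative is $-b(r)pr^{-p-1}$. Suppose that $g$ is bounded and piecewise $\mathcal C^1$, that it has finitely many jumps, all upward, and that $(r-1)g'(r)$ is bounded below. Integration by parts then gives
$$\mathbb E[(R-1)g'(R)]\le\mathbb E[b(R)g(R)],\tag{3.8}$$
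with equality when $g$ has no jumps.

Let $\psi=\tanh$. Let $\chi:\mathbb R\to[0,1]$ be nondecreasing and $\mathcal C^1$, with $\chi'\ge1/(2\varepsilon)$ on $[0,\varepsilon]$. Let $\tau$ be the first index that attains $M$.

Fix $i$, and freeze all the variables except $r=R_i$. Then $M=M(r)$ is convex and piecewise affine, and $M'(r)=\Theta_{i\tau}$ outside a finite set. The function
$$g(r)=\chi(M(r))\,\psi\big((r-1)M'(r)/T\big)$$
has only upward jumps, because $M'$ and $\psi$ are nondecreasing and $\chi\ge0$. Between its jumps,
$$(r-1)g'(r)=\chi'(M)\,v_{i\tau}\psi(v_{i\tau}/T)+\chi(M)\,(v_{i\tau}/T)\psi'(v_{i\tau}/T).$$
The first term is nonnegative and the second is bounded, so (3.8) applies. Integrating over the other variables and summing over $i$, we obtain
$$\mathbb E\Big[\chi'(M)\sum_iv_{i\tau}\psi(v_{i\tau}/T)\Big]\le\mathbb E\Big[\chi(M)\sum_i\xi_{i\tau}\Big]\le\mathbb E\Big[\max_j\Big(\sum_i\xi_{ij}\Big)_+\Big],\tag{3.9}$$
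where
$$\xi_{ij}=b(R_i)\psi(v_{ij}/T)-(v_{ij}/T)\psi'(v_{ij}/T).$$

For fixed $j$, the $\xi_{ij}$ are independent. They are centered, by the equality case of (3.8), and $|\xi_{ij}|\le3\min(1,|v_{ij}|/T)$. By (3.7),
$$\sum_i\mathbb E[(\xi_{ij}/3)^2]\le n\int_0^12s\,(sT)^{-p}\,ds=\frac{2\ell}{2-p}.$$
Since $e^s\le1+s+s^2$ for $|s|\le1$, Jensen's inequality shows that the right-hand side of (3.9) is at most
$$3\log\big(1+d\,e^{2\ell/(2-p)}\big)\le C\ell.$$
On the left-hand side of (3.9) all the terms of the sum are nonnegative, and on $\mathcal G$ the sum is at least $T\psi(1)\ell/8$. Hence
$$\frac{T\psi(1)\ell}{16\,\varepsilon}\,\mathbb P(\{0<M\le\varepsilon\}\cap\mathcal G)\le C\ell.\qquad\square$$

**Proof of Theorem 2.3.** Dividing $Y_j$ and $x_j$ by $c_j\ge1$, we may assume that all the scales equal one. If $Y',Y''$ are independent copies of $Y$, then $Y'+Y''$ has the law of a translate of $2^{1/p}Y$. It is therefore enough to prove the inequality for $Y'+Y''$.

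Let $Y^{(n)}$ be the left-hand side of (3.3), taken independent of $Y''$, and consider the event
$$\mathcal A=\Big\{0<\max_j(Y_j^{(n)}+Y_j''-x_j)\le\varepsilon\Big\}.$$
Lemma 3.1, applied conditionally on $Y''$, gives
$$\mathbb P(\mathcal A\cap\mathcal G)\le C\varepsilon n^{1/p}/T=C\varepsilon\ell^{1/p}.$$
Next, $|\mathbb E[e^{itY_j''}]|=e^{-\kappa|t|^p}$, so the density of $Y_j''$ is bounded by $C$. Conditioning on the $(R_i,\Theta_i)$ and taking a union bound over $j$, we get
$$\mathbb P(\mathcal A\cap\mathcal G^c)\le Cd\varepsilon\,\mathbb P(\mathcal G^c)\le C\varepsilon.$$
Thus $\mathbb P(\mathcal A)\le C\varepsilon(\log2d)^{1/p}$. The law of $\max_j(Y_j'+Y_j''-x_j)$ has no atoms, so we conclude by letting $n\to\infty$. □

### Step 4: Stable approximation

We combine the smooth maximum used in [6] with an induction in the manner of Bolthausen [2]. A related recursion appears in [7] for Gaussian limits.

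**Proof of Theorem 2.6(a).** Replacing each vector $y$ by $(y,-y)$ doubles the dimension and preserves Assumption 2.4. So it suffices to treat the sets $\{y\le x\}$ with $x\in\mathbb R^d$; unbounded rectangles follow by a monotone limit. Write $\lambda=\log2d$, and let $A=C\lambda^{1/p}$ be the Lipschitz constant in Theorem 2.3.

Take independent copies $U_i$ of $U$ and $Y_i$ of $Y$, and define
$$W_{n,k}=\sum_{i\le k}U_i+\sum_{k<i\le n}Y_i,\qquad \rho_n=\max_{0\le k\le n}\sup_x\big|\mathbb P(W_{n,k}\le x)-\mathbb P(n^{1/p}Y\le x)\big|.$$
Note that $W_{n,0}$ has the law of $n^{1/p}Y$.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,\infty[$. Given $x$ and $\varepsilon>0$, put
$$\Phi(w)=\chi_0\Big(\frac1\lambda\log\sum_je^{\lambda(w_j-x_j)/\varepsilon}\Big),\qquad \mu(w)=\max_j(w_j-x_j).$$
The argument of $\chi_0$ lies between $\mu/\varepsilon$ and $\mu/\varepsilon+1$. With a direct differentiation, this gives
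$$\mathbf 1_{\mu\le0}\le\Phi\le\mathbf 1_{\mu\le2\varepsilon},\qquad \sum_{j,k}|\partial_{jk}\Phi|\le C\lambda\varepsilon^{-2}\,\mathbf 1_{0<\mu\le2\varepsilon}.$$

Let $n\ge2$ and $1\le k\le n$. By Theorem 2.3, for every $y$,
$$\mathbb P\big(0<\mu(W_{n-1,k-1}+y)\le2\varepsilon\big)\le2\varepsilon A(n-1)^{-1/p}+2\rho_{n-1}.$$
This bounds the second derivatives of $y\mapsto\mathbb E[\Phi(W_{n-1,k-1}+y)]$. Since $\zeta(U,Y)\le B^2$, we deduce that
$$\big|\mathbb E[\Phi(W_{n,k})]-\mathbb E[\Phi(W_{n,k-1})]\big|\le C_0B^2\lambda\varepsilon^{-2}\big(\varepsilon An^{-1/p}+\rho_{n-1}\big),$$
where $C_0$ depends only on $p$. We sum over $k$, use the result at $x$ and at $x-2\varepsilon$, and apply Theorem 2.3 once more. This gives
$$\rho_n\le2\varepsilon An^{-1/p}+C_0nB^2\lambda\varepsilon^{-2}\big(\varepsilon An^{-1/p}+\rho_{n-1}\big).$$

Choose $\varepsilon=2B\sqrt{C_0n\lambda}$ and put $\delta_n=BA\sqrt\lambda\,n^{1/2-1/p}$. Then
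$$\rho_n\le C\delta_n+\rho_{n-1}/4.$$
As $\delta_{n-1}\le2\delta_n$ and $\rho_1\le1\le C\delta_1$, induction yields $\rho_n\le C\delta_n$ for all $n$.

It remains to add the $\Delta_i$. We may assume that $\log2dn\le n$, since otherwise the claimed bound is trivial for $C$ large. By Bernstein's inequality and a union bound,
$$\mathbb P\Big(\Big\|\sum_{i\le n}\Delta_i\Big\|_\infty>s\Big)\le\frac1n\qquad\text{for } s=CB\sqrt{n\log2dn}.$$
Therefore
$$\Big|\mathbb P\Big(\sum_{i\le n}V_i\le x\Big)-\mathbb P(n^{1/p}Y\le x)\Big|\le\rho_n+As\,n^{-1/p}+\frac1n,$$
and each of the three terms is bounded as claimed. □

### Step 5: Examples and lower bounds

**Proof of Proposition 2.5.** (i) Take $U=V$, and write $\beta^2=\mathbb E\|\Theta\|_\infty^2$. Splitting (2.1) at $r=1$, we may write
$$Y=Y^0+\sum_{i\le N}R_i\Theta_i-q\,\mathbb E[\Theta],$$
with independent ingredients. Here $N$ is Poisson with mean one, and $Y^0$ is centered and infinitely divisible, with a Lévy measure $\nu^0$ such that $\int\|y\|_\infty^2\,\nu^0(dy)=p\beta^2/(2-p)$.

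Let $\Phi$ be a test function for $\zeta$. Dynkin's formula and Taylor's formula give $|\mathbb E[\Phi(y+Y^0)]-\Phi(y)|\le C\beta^2$ for every $y$. Next, put
$$\alpha_k=\mathbb E\Big[\Phi\Big(\sum_{i\le k}R_i\Theta_i-q\,\mathbb E[\Theta]\Big)\Big].$$
The inequality
$$|\Phi(w+y+y')-\Phi(w+y)-\Phi(w+y')+\Phi(w)|\le\|y\|_\infty\|y'\|_\infty$$
shows that $|\alpha_{k+2}-2\alpha_{k+1}+\alpha_k|\le q^2\beta^2$. Hence $|\alpha_k-\alpha_0-k(\alpha_1-\alpha_0)|\le\binom k2q^2\beta^2$, and so $|\mathbb E[\alpha_N]-\alpha_1|\le q^2\beta^2/2$. Since $\alpha_1=\mathbb E[\Phi(V)]$, we get $\zeta(V,Y)\le C\beta^2$.

(ii) Couple $-R_k$ and $S_k$ through their quantile functions, independently over $k$. By (3.1), the quantile of $S$ at level $u$ is $-u^{-1/p}+O(1)$ for $u\le1/2$, and that of $-R$ is $-u^{-1/p}$. For $u\ge1/2$ the quantile of $-R$ is bounded, and $S_+$ has exponential moments. So the centered variables $q-R_k-S_k$ have subexponential norm at most $C$. Take $U=Y$ and $\Delta_j=\sum_kA_{jk}(q-R_k-S_k)$. As $\sum_kA_{jk}^2\le1$, Bernstein's inequality shows that $\Delta_j$ has subexponential norm at most $C$.

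In both cases, a bounded centered vector is absorbed in $\Delta$. □

The lower bounds rest on the following estimate.

**Lemma 3.2.** *Let $M_m$ be the maximum of $m\ge2$ independent copies of $S$. Then $\mathbb E[(M_m)_+]\le C(\log m)^{1/q}$ and, for every $s>0$,*
$$Q(M_m,s)\ge\kappa\min\big(1,s(\log m)^{1/p}\big).$$

**Proof.** The first claim follows from (3.1) and a union bound. Define $z_1<z_2$ by $\bar F(z_1)=1/m$ and $\bar F(z_2)=1/(2m)$. Then $\int_{z_1}^{z_2}h=\log2$, so $z_2-z_1\le C(\log m)^{-1/p}$ by (3.2). Also
$$\mathbb P(z_1<M_m\le z_2)=\Big(1-\frac1{2m}\Big)^m-\Big(1-\frac1m\Big)^m\ge\frac9{16}-\frac1e .$$
It remains to cover $]z_1,z_2]$ by intervals of length $s$. □

The density of $M_m$ therefore reaches $\kappa(\log m)^{1/p}$, while $(1+\mathbb E[M_m])^{1/(p-1)}\le C(\log m)^{1/p}$. So Theorems 2.2(b) and 2.3 have the right order. Next, the class of the functions $1-R_j/q$, $j\le m$, satisfies (1.1) and the hypothesis of Theorem 2.1(b), with constants independent of $m$. For this class, $qn^{-1/p}Z_n$ is uniformly integrable and converges in distribution to $M_m$. Lemma 3.2 then gives $Q(Z_n,w_n)\ge\kappa$ for all large $n$, with $\kappa$ independent of $m$. This completes the verification of Remark 2.7.

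**Proof of Theorem 2.6(b).** Let $m=\lfloor\sqrt d\rfloor\ge2$. Let $e_1=0$, and let $e_2,\dots,e_m$ be independent random signs, independent of $R_1,\dots,R_m$. For $a\in\{0,1\}$, define
$$V^{a}_{(j,k)}=q-R_j+a\,e_k,\qquad Y_{(j,k)}=S_j\qquad(j,k\le m),$$
and repeat a coordinate if necessary to reach dimension $d$. By Proposition 2.5, both $V^0$ and $V^1$ satisfy Assumption 2.4 with this $Y$ and $B=C$. The coordinates of $V^a/q$ are centered and satisfy (1.1) with $c=1$. Let $r_a$ be the Kolmogorov distance in (b) for $V^a$. We show that one of $r_0,r_1$ satisfies the lower bound.

Let $M'$ be the normalized maximum for $V^0$. The normalized maximum for $V^1$ is $M'+J$, where
$$J=n^{-1/p}\max_{k\le m}\sum_{i\le n}e_{ik}\ge0$$
is independent of $M'$. A sum of $n$ random signs is at least $\kappa\sqrt{nu}$ with probability at least $\kappa e^{-u}$, for $0<u\le n$ (see [15]). Taking $u=\min(n,\log m)$, we get
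$$\mathbb P(J\ge s)\ge\kappa\qquad\text{for } s=\kappa\,n^{1/2-1/p}\sqrt{\min(n,\log m)}.$$
Both $M'$ and $M'+J$ are compared with the same variable $M_m$. Hence, for every $z$,
$$r_0+r_1\ge\mathbb P(M'\le z<M'+J)\ge\kappa\,\mathbb P(z-s<M'\le z)\ge\kappa\big(\mathbb P(z-s<M_m\le z)-2r_0\big).$$
By Lemma 3.2,
$$\max(r_0,r_1)\ge\kappa\,Q(M_m,s)\ge\kappa\min\big(1,s(\log m)^{1/p}\big).$$
If $\log m\le n$, this is the required bound, because $\log m\ge\kappa\log d$. If $\log m>n$, then $s(\log m)^{1/p}\ge\kappa$, and the bound holds as well. □

## References

[1] A. Araujo, E. Giné, The Central Limit Theorem for Real and Banach Valued Random Variables, Wiley, New York, 1980.

[2] E. Bolthausen, Exact convergence rates in some martingale central limit theorems, Ann. Probab. 10 (1982) 672–688.

[3] T. Byczkowski, K. Samotij, Absolute continuity of stable seminorms, Ann. Probab. 14 (1986) 299–312.

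[4] P. Chen, I. Nourdin, L. Xu, X. Yang, Multivariate stable approximation by Stein's method, J. Theor. Probab. 37 (2024).

[5] V. Chernozhukov, D. Chetverikov, K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, Probab. Theory Relat. Fields 162 (2015) 47–70.

[6] V. Chernozhukov, D. Chetverikov, K. Kato, Central limit theorems and bootstrap in high dimensions, Ann. Probab. 45 (2017) 2309–2352.

[7] V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike, Improved central limit theorem and bootstrap approximations in high dimensions, Ann. Stat. 50 (2022) 2562–2586.

[8] J. Ding, R. Eldan, A. Zhai, On multiple peaks and moderate deviations for the supremum of a Gaussian field, Ann. Probab. 43 (2015) 3468–3493.

[9] H. Eshima, A.R. Esposito, A. Paudice, A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization, preprint, arXiv:2610.21103, 2026.

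[10] J.B. Hill, Heterogeneous Fréchet approximations and wild bootstrap for sums of high-dimensional physical dependent heavy tailed random variables, preprint, arXiv:2612.03987, 2026.

[11] C. Houdré, P. Marchal, On the concentration of measure phenomenon for stable and related random vectors, Ann. Probab. 32 (2004) 1496–1508.

[12] D.M. Kane, The average sensitivity of an intersection of half spaces, in: Proc. 46th ACM Symposium on Theory of Computing, 2014.

[13] A.R. Klivans, R. O'Donnell, R.A. Servedio, Learning geometric concepts via Gaussian surface area, in: Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008.

[14] A. Marchina, An exponential inequality for suprema of empirical processes with heavy tails on the left, C. R. Acad. Sci. Paris, Ser. I 357 (2019) 537–544.

[15] S.J. Montgomery-Smith, The distribution of Rademacher sums, Proc. Amer. Math. Soc. 109 (1990) 517–522.

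[16] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, in: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, vol. 1807, Springer, 2003, pp. 169–187.

[17] R. O'Donnell, R.A. Servedio, L.-Y. Tan, Fooling polytopes, J. ACM 69 (2022).

[18] E. Rio, Inégalités exponentielles pour les processus empiriques, C. R. Acad. Sci. Paris, Ser. I 330 (2000) 597–600.

[19] G. Samorodnitsky, M.S. Taqqu, Stable Non-Gaussian Random Processes, Chapman & Hall, New York, 1994.

[20] V.M. Zolotarev, One-Dimensional Stable Distributions, American Mathematical Society, Providence, 1986.

[21] V.M. Zolotarev, Modern Theory of Summation of Random Variables, VSP, Utrecht, 1997.
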